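\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}

\title{\bf WHICH NUMBERS ARE ZERO-ERROR CAPACITIES?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every number in $[0,1]$ whose first $k$ digits can be computed in work space $o(k)$ is the zero--error capacity of a binary channel with finite memory. Without memory, every positive algebraic number has an integer multiple that is the Shannon capacity of a finite graph. We also disprove a conjecture of Cohen, Fachini and K\"orner on the pentagon.
\end{abstract}

\section{Introduction}

Exact values are scarce in the zero--error theory founded by Shannon \cite{Sh}. For channels with memory the first ones were found by Ahlswede, Cai and Zhang \cite{ACZ}. Cohen, Fachini and K\"orner \cite{CFK} proposed to study short memory systematically. They solved the triangles and the stars among the binary channels with memory 1, and pointed out that no general method was in sight. The remaining binary channels with memory 1 were settled in \cite{CCGY}, and many one--edge channels with longer memory in \cite{CCB}. In all the solved cases known to us the capacity is the logarithm of an algebraic number. For a noiseless channel with a finite--state input constraint this is always so, and Lind \cite{Li} determined exactly which numbers occur. We ask the same question in the presence of noise: what values would a general solution have to produce?

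A {\em channel with memory $r$} over a finite alphabet $\X$ is a simple graph $G$ on $\X^{r+1}$. Two words $x,y\in\X^n$ are {\em distinguishable} for $G$ if
$$\{x_i\dots x_{i+r},\;y_i\dots y_{i+r}\}\in E(G)\quad\mbox{for some } i\in[n-r].$$
As in \cite{CFK}, edges always stand for distinguishability, so that codes are cliques. We write $\omega$ for the clique number and $\chi$ for the chromatic number, and $\log$ is binary. Let $M(G,n)$ and $\chi(G,n)$ be the clique number and the chromatic number of the distinguishability graph on $\X^n$. The zero--error, or Shannon--Markov, capacity is
$$C_M(G)=\limsup_{n\to\infty}\frac1n\log M(G,n).$$
The simplest converse is $M(G,n)\le\chi(G,n)$. We call $G$ {\em tight} if this gives the right exponent, that is, if $\limsup\frac1n\log\chi(G,n)=C_M(G)$.

In Section 2 we show that every $c\in[0,1]$ computable in sublinear space is the capacity of a tight binary channel, whose memory depends on $c$. Thus one binary channel has capacity exactly $1/\pi$, and the optimal codes of another have $e^{n/2+o(n)}$ words. Memory 1 is enough if we allow a larger alphabet and add a large integer to $c$. In Section 3 we show that the algebraic values need no memory at all, up to an additive term $\log N$ with $N$ an integer. Section 4 refutes the conjecture with which \cite{CFK} ends.

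Describing growth rates by computability goes back to the work of Hochman and Meyerovitch \cite{HM} on constraints in two or more dimensions. For the ordinary capacity of channels with a hidden state, uncomputability was proved by Elkouss and P\'erez-Garc\'{\i}a \cite{EP}, and Douglas and Mghirbi realised all lower semicomputable numbers in $[0,1]$ (see the account in \cite{GN}). A hidden state can remember arbitrarily old inputs, whereas our channels see only a bounded window of a one--dimensional word. The closest work on memoryless channels is that of Chen, Chen, Liang, Mao and Zuoning \cite{CC}, which we discuss in Section 3.

\section{Channels with memory}

\begin{defi}
A real number $c$ is {\em computable in sublinear space} if some deterministic Turing machine, given $k$ in unary on a read--only tape, prints on a write--only tape an integer within $1$ of $2^kc$, using $o(k)$ cells of work space.
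\end{defi}

We shall use the fact that the sum and the product of $k$ integers of $k$ bits, and the integer quotient of two such integers, can be computed in space $O(\log k)$ \cite{HAB}. Such procedures are composed in the usual way: an intermediate result is never stored, and each of its bits is recomputed when needed. The familiar series then show that rational numbers, $\pi$, $e$, $\ln 2$ and their quotients satisfy the definition, even with space $O(\log k)$. So do all real algebraic numbers \cite{Je}.

\begin{thm}\label{thm:bin}
If $c\in[0,1]$ is computable in sublinear space, then there is a tight binary channel $G$ with finite memory such that
$$C_M(G)=c.$$
\end{thm}

\begin{thm}\label{thm:one}
If $c$ is computable in sublinear space, then for every sufficiently large integer $\ell$ there is a tight channel $G$ with memory $1$, over some finite alphabet, such that
$$C_M(G)=\ell+c.$$
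\end{thm}

The codes of \cite{CFK} are concatenations of short strings, and their rate is read off from the generating function of these strings. We keep this scheme, but the number of usable strings of each length will be the clique number of a graph in which a computation takes place. Lemma \ref{lem:blocks} turns such graphs into a channel, Lemma \ref{lem:aut} builds the graphs, and Lemma \ref{lem:digits} chooses the computation.

\medskip
Let $\Sigma$ be a finite alphabet partitioned into classes called {\em kinds}, and let $\#$ be a new symbol. A {\em block} is a non--empty word whose letters are all of one kind. The {\em windows} of a block $v$ of length $m$ are the $m+1$ pairs of consecutive symbols of $\#v\#$. A relation between blocks of equal length is {\em local} if there is a set of allowed pairs of windows such that $v$ and $w$ are related exactly when their $i$-th windows form an allowed pair for every $i$.

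A {\em block system} specifies a local relation, possibly empty, for every unordered pair of different kinds. Related blocks are called {\em confusable}. Blocks of the same kind are confusable only when they are equal. Let $W_m$ be the graph on the blocks of length $m$ whose edges are the non--confusable pairs. Every window reveals the kind of its block. Hence there is a simple graph $E$ on $(\Sigma\cup\{\#\})^2$ such that $v,w$ are adjacent in $W_m$ if and only if $\#v\#$ and $\#w\#$ are distinguishable for $E$. We call the system {\em exact} if $\omega(W_m)=\chi(W_m)$ for all $m$, and we put
$$B(z)=\sum_{m\ge1}\omega(W_m)z^m .$$

To transmit blocks one after another, we give each letter a binary flag. Let $\Y=(\Sigma\times\{0,1\})\cup\{\#\}$, and let $\bar a$ be the letter $a\in\Y$ without its flag, if it has one. A pair $ab\in\Y^2$ is {\em joined} if $\bar a,\bar b$ are letters of $\Sigma$ of the same kind and the flag of $b$ is $0$. Otherwise it is {\em cut}. Define a simple graph $G_1$ on $\Y^2$ by making $ab$ and $a'b'$ adjacent in each of the following cases:
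\begin{itemize}
\item one pair is joined and the other is cut, or exactly one of $b,b'$ is $\#$;
\item both are joined, and $\{\bar a\bar b,\bar a'\bar b'\}$ is an edge of $E$;
\item both are cut, and $\{\bar a\#,\bar a'\#\}$ or $\{\#\bar b,\#\bar b'\}$ is an edge of $E$.
\end{itemize}

Fix an integer $D\ge1$. Give $\#$ duration $1$ and all other letters of $\Y$ duration $D$. A word of total duration $n$ is laid out on the time interval $[0,n]$, with $\#$'s before and after it. Let $T_n$ be the following graph on these words. Two words are adjacent if the sets of times at which their letters meet are different, or if at some common such time in $[0,n]$ the two pairs of letters meeting there are adjacent in $G_1$.

\begin{lem}\label{lem:blocks}
If the block system is exact and $x>0$ satisfies $x+B(x^D)=1$, then $\omega(T_n)=\chi(T_n)$ for all $n$, and
$$\limsup_{n\to\infty}\frac1n\log\omega(T_n)=-\log x.$$
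\end{lem}

\proof
Splitting a word at its cut pairs and erasing the flags decomposes it into blocks and single $\#$'s. The {\em shape} of the word records the intervals occupied by these pieces, and which of them are $\#$'s. Words of different shapes are adjacent: either their letters meet at different times, or the first case in the definition of $G_1$ applies. By the other two cases, words of the same shape are adjacent exactly when some two corresponding blocks are adjacent in their graph $W_m$.

Fix a shape with blocks of lengths $m_1,\dots,m_s$. Every choice of blocks occurs in some word of this shape, since we may give flag $1$ to the first letter of each block and flag $0$ to the rest. Choosing the blocks from maximum cliques gives a clique of size $\prod\omega(W_{m_i})$. Colouring a word by the sequence of the colours of its blocks gives a proper colouring with $\prod\chi(W_{m_i})$ colours. These numbers agree. Summing over shapes we get $\omega(T_n)=\chi(T_n)$ and
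$$\sum_{n\ge0}\omega(T_n)t^n=\sum_{s\ge0}\bigl(t+B(t^D)\bigr)^s .$$
The series converges for $0<t<x$ and diverges at $t=x$, so its radius of convergence is $x$.
\eop

An {\em automaton} consists of a finite input alphabet $U$, a finite set $\Omega$ of states containing two states {\em start} and {\em accept}, and a rule
$$F:\Gamma\to\Omega,\qquad \Gamma=U\times(\Omega\cup\{\#\})\times\Omega\times(\Omega\cup\{\#\}).$$
On input $u\in U^m$ it runs on a row of $m$ cells, all initially in state {\em start}. If the states are $s_1,\dots,s_m$ and $s_0=s_{m+1}=\#$, the {\em view} of cell $i$ is $(u_i,s_{i-1},s_i,s_{i+1})$. In each round every cell takes as its new state the value of $F$ on its view. The input is accepted if at some time all cells are in state {\em accept}. Let $\rho_m$ be the number of inputs of length $m$ that are not accepted.

The next proof uses the classical reduction of reachability to bipartite matching (cf.\ \cite{CSV}). Its merit here is that all words which are not part of a real computation contribute a known amount.

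\begin{lem}\label{lem:aut}
For every automaton and every integer $d\ge0$ there is an exact block system with $d+4|\Gamma|+2|U|$ letters such that
$$\omega(W_m)=d+2|\Gamma|^m+|U|^m+\rho_m\qquad(m\ge1).$$
\end{lem}

\proof
For any $\gamma\in\Gamma^m$, with first coordinates $u_1,\dots,u_m$, define $\Phi(\gamma)\in\Gamma^m$ by
$$\Phi(\gamma)_i=\bigl(u_i,F(\gamma_{i-1}),F(\gamma_i),F(\gamma_{i+1})\bigr),$$
where $\gamma_0=\gamma_{m+1}=\#$ and $F(\#)=\#$. Let $I(u)$ and $A(u)$ be the words of views on input $u$ when all cells are in state {\em start}, respectively {\em accept}. Then $u$ is accepted if and only if $\Phi^t(I(u))=A(u)$ for some $t$. The relations $\gamma'=\gamma$, $\gamma'=\Phi(\gamma)$, $\gamma=I(u)$ and $\gamma=A(u)$ are all local, because each coordinate of each letter can be checked within one pair of corresponding windows.

We take four kinds $\mathrm{in}_0,\mathrm{in}_1,\mathrm{out}_0,\mathrm{out}_1$ that are copies of $\Gamma$, two kinds $\mathrm{source}$ and $\mathrm{sink}$ that are copies of $U$, and $d$ kinds of one letter each. The confusable pairs of distinct blocks are, for $e\in\{0,1\}$,
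$$\begin{array}{ll}
\{\mathrm{in}_e(\gamma),\ \mathrm{out}_e(\gamma)\}, & \{\mathrm{out}_e(\gamma),\ \mathrm{in}_{1-e}(\Phi(\gamma))\},\\[3pt]
\{\mathrm{source}(u),\ \mathrm{in}_0(I(u))\},\qquad & \{\mathrm{out}_e(A(u)),\ \mathrm{sink}(u)\}.
\end{array}$$
No pair of kinds is given more than one relation, so this is a block system.

The complement of $W_m$ has $v=d+4|\Gamma|^m+2|U|^m$ vertices. It is bipartite, with the in--blocks and the sinks on one side. Let $\nu$ be the size of its largest matching. By K\"onig's theorem it has an independent set of size $v-\nu$, and the matching together with the unmatched vertices covers it by $v-\nu$ cliques. Thus
$$\omega(W_m)=\chi(W_m)=v-\nu.$$

Apart from $d$ isolated vertices, this bipartite graph is a disjoint union of parts indexed by the inputs $u\in U^m$. In the part of $u$, the pairs $\{\mathrm{in}_e(\gamma),\mathrm{out}_e(\gamma)\}$ match all vertices except $\mathrm{source}(u)$ and $\mathrm{sink}(u)$. This matching can be enlarged, and then by exactly one edge, if and only if an alternating path connects these two vertices. An alternating path from the source has to run through
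$$\mathrm{in}_0(I(u)),\ \mathrm{out}_0(I(u)),\ \mathrm{in}_1(\Phi(I(u))),\ \mathrm{out}_1(\Phi(I(u))),\ \dots$$
and can pass to the sink only from a copy of $A(u)$. If the orbit of $I(u)$ reaches $A(u)$, it has no repetition before it first does so. So the path exists precisely when $u$ is accepted. Therefore $\nu=2|\Gamma|^m+|U|^m-\rho_m$, as required.
\eop

\begin{lem}\label{lem:digits}
Let $c$ be computable in sublinear space. For a positive integer $\ell$ define $z$ and $\tau$ in one of the two ways
$$\mbox{\rm (a)}\ \ z=2^{-c\ell},\ \tau=1-2^{-c}\ \ (\mbox{if } c>0),\qquad\quad
\mbox{\rm (b)}\ \ z=2^{-\ell-c},\ \tau=1-z.$$
In either case, for all sufficiently large $\ell$ there is an exact block system with at most $2/z$ letters and $B(z)=\tau$.
\end{lem}

\proof
We fix the size of the automaton before choosing its rule, so that the number it must compute does not depend on the rule. Put $L=\log(1/z)$, which grows linearly in $\ell$, and
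$$p=2^{\lceil L/2\rceil+1},\qquad K=2^{\lfloor L/12\rfloor},\qquad q=pK(K+1)^2 .$$
The automaton will have $|U|=p$ and $|\Omega|=K$, hence $|\Gamma|=q$. We have $2z^{-1/2}\le p\le4z^{-1/2}$ and $q\le16z^{-3/4}$. Consequently
$$R_0=\tau-\frac{2qz}{1-qz}-\frac{pz}{1-pz}$$
lies in $(0,1)$ for large $\ell$.

We expand $R_0$ with respect to the weights
$$w_0=\frac z{1-z},\qquad w_j=z^{2^j}\quad(j\ge1).$$
Doubling the exponents keeps the following recursion shallow, which is what saves space. Given $R_j\ge0$, let $n_j$ be an integer within $1$ of $R_j/w_j$, found by the deterministic procedure described below. Set
$$d_j=\max(n_j-1,0),\qquad R_{j+1}=R_j-d_jw_j .$$
Then $0\le R_{j+1}\le2w_j$, and so
\begin{equation}\label{eq:exp}
R_0=\sum_{j\ge0}d_jw_j,\qquad d_0\le\frac1z,\qquad d_j\le 4z^{-2^{j-1}}\le p^{2^j}\quad(j\ge1).
\end{equation}

Here is the procedure. With the integers $\ell,p,q,d_0,\dots,d_{j-1}$ held fixed,
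$$\frac{R_j}{w_j}=\frac1{w_j}\Bigl(\tau-\frac{2qz}{1-qz}-\frac{pz}{1-pz}-\sum_{i<j}d_iw_i\Bigr)$$
is an explicit rational function of $x=2^{-c}$. Within distance $x/\ell$ of $x$ the value of $z$ changes only by a bounded factor, and the derivative of this function is at most $2^{O(\ell2^j)}$ in absolute value. Here and below the constants depend only on $c$ and on the machine that computes it. So for a suitable integer constant $C$, replacing $x$ by a dyadic approximation accurate to $k_j=C\ell2^j$ bits changes the value by less than $1/2$. We obtain such an approximation from $k_j+O(1)$ bits of precision in $c$ and from $O(k_j)$ terms of the series for $\ln2=\sum 2^{-i}/i$ and for the exponential function. We evaluate the rational function there and round to a nearest integer. This is $n_j$.

These calculations form a bounded number of stages of sums, products and quotients of integers with $k_j^{O(1)}$ bits. Any bit of $d_j$ can therefore be found in space $O(\log k_j)$, given access to the bits of the approximation of $c$ and of $d_0,\dots,d_{j-1}$. We recompute those bits on demand, each $d_i$ by its own procedure. The recursion has depth at most $j+1=O(\log k_j)$, and at most one call to the machine for $c$ is active at any time. The total space is $O(\log^2k_j)+o(k_j)$. Since $k_j\ge\ell$, this is at most
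\begin{equation}\label{eq:space}
\varepsilon_\ell\,\ell\,2^j\quad\mbox{for all } j,\qquad\mbox{where }\varepsilon_\ell\to0\mbox{ as }\ell\to\infty.
\end{equation}

Now consider the following test of an input $u\in U^m$. If $m$ is not of the form $2^j$ with $j\ge1$, accept. Otherwise read $u$ as the binary expansion of an integer in $[0,p^m)$, compare it with $d_j$ bit by bit, and accept if and only if it is at least $d_j$. By (\ref{eq:exp}), the test rejects exactly $d_j$ inputs of length $2^j$ and no others.

The test is carried out by a fixed Turing machine supplied with the parameters $\ell,\log p,\log K$, which take $O(\log\ell)$ bits. Checking the form of $m$ takes space $O(\log m)$. By (\ref{eq:space}) the whole work space can be spread over the $m$ input cells with $o(\ell)$ bits in each, uniformly in $m$. The input need not be copied, since it is read one bit at a time. We thus get a one--head machine confined to $m$ cells, with a read--only input track and with $2^{o(\ell)}$ work symbols and control states.

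An automaton simulates this machine in the standard way. The cell with $\#$ on its left creates the head. Each step takes two rounds: the cell carrying the head performs the transition, using its own input letter, and then the appropriate neighbour takes over the head. The state {\em accept} appears only when the machine accepts, and then spreads to all cells. This needs $2^{o(\ell)}$ states, fewer than $K$ when $\ell$ is large. We add unused states to have exactly $K$.

Apply Lemma \ref{lem:aut} with $d=d_0$. For large $\ell$ there are $d_0+4q+2p\le2/z$ letters, and by (\ref{eq:exp})
$$B(z)=d_0w_0+\frac{2qz}{1-qz}+\frac{pz}{1-pz}+\sum_{j\ge1}d_jw_j=\tau.$$
\eop

\noindent{\bf Proof of Theorem \ref{thm:one}. }
Take the system of Lemma \ref{lem:digits}(b), so that $z+B(z)=1$, and let $D=1$. Two words $y,y'\in\Y^n$ are adjacent in $T_n$ exactly when $\#y\#$ and $\#y'\#$ are distinguishable for $G_1$. Hence
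$$M(G_1,n+2)\ge\omega(T_n),\qquad \chi(G_1,n)\le\chi(T_n).$$
By Lemma \ref{lem:blocks}, $G_1$ is tight and has capacity $-\log z=\ell+c$.
\eop

\noindent{\bf Proof of Theorem \ref{thm:bin}. }
Edgeless and complete graphs give $c=0$ and $c=1$, so let $0<c<1$. For a large $\ell$ take the system of Lemma \ref{lem:digits}(a), and let $D=\ell$. Then $x=2^{-c}$ satisfies $x+B(x^D)=1$.

We write the letters in binary with a synchronising code of Gilbert's type \cite{Gi}. Choose $h$ with $2\ell\le2^h<4\ell$, and consider the strings $1^h0w0$ of length $\ell$ in which $w$ does not contain $1^h$. By the union bound there are at least
$$2^{\ell-h-2}(1-\ell2^{-h})\ge\frac{2^\ell}{32\ell}$$
of them. Since $c<1$, this exceeds $4\cdot2^{c\ell}\ge|\Sigma\times\{0,1\}|$ for large $\ell$. Assign to the flagged letters distinct strings of this form, their {\em names}.

A name ends in $0$ and contains $1^h$ only at its beginning. So two occurrences of names in a binary sequence never overlap. We {\em parse} a two--sided infinite binary sequence by reading each occurrence of a name as its letter, and each remaining bit as $\#$. The {\em reading} at a gap between two bits is $*$ if the gap is inside a name, and otherwise it is the pair in $\Y^2$ of the letters meeting there. It depends only on the $\ell$ bits on each side of the gap. Define $G$ on $\{0,1\}^{2\ell}$ by making two strings adjacent if exactly one has the reading $*$ at its central gap, or if their two central readings are adjacent in $G_1$.

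For the lower bound, take a vertex $y$ of $T_n$, replace flagged letters by their names and $\#$ by $0$, and add $\ell$ zeros at each end. The string $1^h$ occurs only at the beginnings of the names we wrote, so parsing gives back $y$. Adjacent vertices of $T_n$ therefore become distinguishable words, and
$$M(G,n+2\ell)\ge\omega(T_n).$$

For the upper bound, take any binary word of length $n$, extend it by zeros in both directions, and parse it. Names begin with $1$, so all their occurrences lie in the time interval $[0,n+\ell]$. We obtain a vertex of $T_{n+\ell}$. By the definition of $G$, distinguishable words give adjacent vertices. Hence
$$\chi(G,n)\le\chi(T_{n+\ell}).$$
By Lemma \ref{lem:blocks}, $G$ is tight and $C_M(G)=-\log x=c$.
\eop

The theorem also covers numbers that are hard to compute. We may take $c=\sum_{i\in A}4^{-i}$ for any set $A$ of positive integers whose membership problem is decidable in space $O(\sqrt i)$. By padding, such a set can be EXPSPACE--complete when $i$ is written in binary. So there is a single binary channel for which finding the $i$-th base--4 digit of the capacity is EXPSPACE--complete, although the colouring bound is tight for it.

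\section{Channels without memory}

In the product $G\times H$ of two graphs, two pairs are adjacent if they are adjacent in at least one coordinate. The Shannon capacity of $H$ is
$$\Theta(H)=\lim_{n\to\infty}\omega(H^n)^{1/n},$$
so that $\log\Theta(H)$ is the capacity of $H$ as a channel with memory $0$. Among the values of $2^{C_M(G)}$ found in \cite{CFK} are cubic irrationals, such as the real root of $t^3=t^2+t+1$. One may wonder whether numbers of this sort are a sign of memory. Up to an integer factor, no algebraic number is.

\begin{thm}\label{thm:alg}
For every positive real algebraic number $\beta$ there are a positive integer $N$ and a finite graph $H$ with
$$\Theta(H)=N\beta.$$
\end{thm}

The graph will be a channel sum of powers of two graphs that work best when used equally often. This mechanism appears in \cite{CC}, where the values realised include all large numbers $(m/b)^{1/r}$ with $m$ an integer and $b,r$ fixed. What lets us reach every algebraic number is Lemma \ref{lem:pos}. Our pair is the symplectic graph studied in \cite{Pe,LM} and its complement, and the next lemma combines the standard bounds of Shannon \cite{Sh}, Haemers \cite{Ha} and Lov\'asz \cite{Lo}.

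Let $V$ consist of the $63$ non--zero vectors of even weight in $\mathbb F_2^7$. On the six--dimensional space $V\cup\{0\}$ the dot product is alternating and non--degenerate. Let $P$ be the graph on $V$ in which $u,v$ are adjacent if $u\cdot v=1$, and let $Q$ be its complement.

\begin{lem}\label{lem:pair}
For all integers $i,j\ge0$ and every $x\in[7,9]$,
$$63^{\min(i,j)}\le\omega(P^i\times Q^j)\le x^i(63/x)^j.$$
\end{lem}

\proof
The pairs $(u,u)$ form a clique in $P\times Q$, which gives the lower bound. The upper bound is monotone in $x$, so it suffices to prove it for $x=7$ and $x=9$.

The matrix $(1+u\cdot v)$ over $\mathbb F_2$ has rank at most $7$. Its $i$-th tensor power restricts to an identity matrix on every clique of $P^i$, so $\omega(P^i)\le7^i$. The seven vectors of weight $6$ are independent in $Q$, and the symplectic group acts transitively on $V$. Choose $j$ random images of this independent set, independently of each other. Given a clique of $P^i\times Q^j$, keep those words whose last $j$ coordinates lie in the respective images. Each word is kept with probability $9^{-j}$, and the words kept are pairwise adjacent in their first $i$ coordinates. So the clique has at most $7^i9^j$ elements.

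Let $A$ be the real adjacency matrix of $P$ and $J$ the all--one matrix. The graph $P$ is $32$--regular, and orthogonality of characters gives $(J-2A)^2=64I-J$. Hence the other eigenvalues of $A$ are $\pm4$. In the positive semidefinite order it follows that
$$X=I+\tfrac15(J-I-A)\succeq\tfrac19J,\qquad Y=I+\tfrac14A\succeq\tfrac17J .$$
Thus $X^{\otimes i}\otimes Y^{\otimes j}\succeq9^{-i}7^{-j}J$. On a clique of $P^i\times Q^j$ the left side restricts to an identity matrix, so the clique has at most $9^i7^j$ elements.
\eop

\begin{lem}\label{lem:pos}
For every positive real algebraic number $\beta$ there are $\eta\in(7,9)$ and a Laurent polynomial $\varphi$ with non--negative rational coefficients such that
$$\varphi(\eta)=\beta,\qquad\varphi'(\eta)=0.$$
\end{lem}

\proof
Let $\mathbb K=\mathbb Q(\beta)\subset\mathbb R$, and let $\sigma$ run over the embeddings of $\mathbb K$ into $\mathbb C$. Since $\mathbb K$ is dense in $\mathbb K\otimes\mathbb R$, we can choose $\eta\in\mathbb K\cap(7,9)$ with $|\sigma(\eta)+1|<1$ for all $\sigma\ne\mathrm{id}$. Only the identity fixes $\eta$. So $\eta$ generates $\mathbb K$, and the numbers $\sigma(\eta)$ are distinct and non--zero.

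Put $v_k=(\eta^k,k\eta^k)\in\mathbb K^2$ for $k\in\mathbb Z$. We have to write $(\beta,0)$ as a finite non--negative rational combination of the $v_k$. A non--negative real combination in the finite--dimensional space $\mathbb K^2\otimes\mathbb R$ is enough. Indeed, by Carath\'eodory's theorem we may take the vectors in it to be linearly independent, and then its coefficients are rational.

Suppose there is no such combination. Then some non--zero real linear functional $f$ satisfies $f(\beta,0)\le0$ and $f(v_k)\ge0$ for all $k$. On $\mathbb K^2$ it has the form $f(y,y')=\sum_\sigma(a_\sigma\sigma(y)+b_\sigma\sigma(y'))$ with complex coefficients. Hence
$$f(v_k)=\sum_\sigma(a_\sigma+b_\sigma k)\,\sigma(\eta)^k .$$
The series $\sum_{k\ge0}f(v_{-k})t^k$ is a rational function whose poles are the numbers $\sigma(\eta)$ with $(a_\sigma,b_\sigma)\neq(0,0)$. Its coefficients are non--negative, so by Pringsheim's theorem its radius of convergence is a pole. If some $\sigma\ne\mathrm{id}$ occurred, this pole would be a positive number less than $2$, and no conjugate of $\eta$ is such a number. Thus $f(y,y')=ay+by'$. Now $(a+bk)\eta^k\ge0$ for all $k\in\mathbb Z$ forces $b=0$ and $a>0$. But then $f(\beta,0)=a\beta>0$, a contradiction.
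\eop

\noindent{\bf Proof of Theorem \ref{thm:alg}. }
Take $\eta$ and $\varphi$ from Lemma \ref{lem:pos}. Choose a positive integer $N$ such that
$$N\varphi(x)=\sum_{k\ge0}c_kx^k+\sum_{k<0}c_k(63/x)^{-k}$$
with non--negative integers $c_k$. Let $H$ have $c_k$ parts of {\em index} $k$, each a copy of $P^k$ if $k\ge0$ and of $Q^{-k}$ if $k<0$. Here $P^0$ is a single vertex. Any two vertices in different parts are adjacent.

Give a part of index $k$ the weight $\eta^k$ if $k\ge0$ and $(63/\eta)^{-k}$ if $k<0$. The total weight is $N\beta$. Words of $H^n$ that run through different sequences of parts are adjacent, and each sequence of parts induces a graph $P^i\times Q^j$. So $\omega(H^n)$ is the sum of $\omega(P^i\times Q^j)$ over these sequences. The product of the weights in such a sequence is $\eta^i(63/\eta)^j$. If the $n$ parts are drawn independently, with probabilities proportional to their weights, we therefore have
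$$\omega(H^n)=(N\beta)^n\;\mathbb E\,\frac{\omega(P^i\times Q^j)}{\eta^i(63/\eta)^j}.$$
By Lemma \ref{lem:pair} the fraction lies between $9^{-|i-j|}$ and $1$. The difference $i-j$ is the sum of the $n$ indices. These are independent and bounded, with mean $\eta\varphi'(\eta)/\varphi(\eta)=0$. By Chebyshev's inequality there is a constant $C$ such that $|i-j|\le C\sqrt n$ with probability at least $1/2$. Hence
$$\tfrac12\,9^{-C\sqrt n}(N\beta)^n\le\omega(H^n)\le(N\beta)^n,$$
and the theorem follows.
\eop

\section{Input constraints}

It is shown in \cite{CFK} that a channel with memory 1 can be viewed as a memoryless channel whose inputs must be walks in a given digraph. Theorem \ref{thm:one} therefore applies equally to their capacity within a topological Markov type.

They single out the constraint that forbids equal consecutive letters. For the pentagon, $Sp(C_5,K_5)$ is the exponential growth rate of the largest set of such words in $\mathbb Z_5^n$ any two of which differ by $\pm1$ in some coordinate. They conjecture that it equals $1$. This is not so.

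\begin{prop}
$$Sp(C_5,K_5)\ge\tfrac14\log20>1.08.$$
\end{prop}

\proof
Let $n=4t$. Fill the $2t$ odd positions with $t$ words of Shannon's code $\{(a,2a):a\in\mathbb Z_5\}$. This gives $5^t$ pairwise distinguishable fillings. Fix one of them. At an even position the neighbours forbid at most two letters, and these meet at most four of the five edges of the pentagon. Choose one of the remaining edges and allow either of its endpoints at this position. We get $2^{2t}$ pairwise distinguishable completions of the filling, none with equal consecutive letters. Altogether there are $20^t$ pairwise distinguishable words.
\eop

Lov\'asz's theorem \cite{Lo} gives $Sp(C_5,K_5)\le\frac12\log5$, and we do not know the exact value.

Two questions remain about the set of all capacities. First, we have not shown that sublinear space is necessary in Theorem \ref{thm:bin}. Some computability assumption is: $M(G,n)$ is supermultiplicative and $\chi(G,n+r)$ is submultiplicative in $n$, so the capacity of a tight channel is a computable number. Second, we do not know whether Theorem \ref{thm:alg} extends to any transcendental number. If it does not, then the algebraic numbers mark exactly what can be done without memory, up to an integer factor.

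\end{document}
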